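\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,times}
\usepackage[margin=1.05in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tilted SARAH and the Minimax Complexity of Finite Sums,\\ from Strongly Convex to Nonconvex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines, up to absolute constants, how many component gradients are needed to reach $\E\|\nabla F(x)\|^2\le\epsilon$ when $F$ is an average of $n$ $L$-smooth losses with initial gap $\Delta$. If the losses are $\rho$-weakly convex, with any $\rho\in[0,L]$, the answer is $\Theta\big(n+\sqrt{nL\Delta/\epsilon}+\sqrt{nL\rho}\,\Delta/\epsilon\big)$. For $\mu$-strongly convex problems it is $\Theta\big(n+n\ln(1+\sqrt{\mu\Delta/\epsilon})/\ln(1+\sqrt{n\mu/L})\big)$. The upper bounds come from one framework, \textbf{Ti}lted \textbf{S}ARAH (TiS), which treats the error of the SARAH estimator as a linear term of the objective. For convex losses TiS removes every logarithmic factor, including the one multiplying $n$. The lower bounds hold for all randomized algorithms. Between the convex and the fully nonconvex cases, they exceed earlier lower bounds by a factor as large as $n^{1/4}$.
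\end{abstract}

\section{Introduction}
We study the finite-sum problem
\begin{equation}\label{eq.prob}
\min_{x\in\R^d}F(x):=\frac1n\sum_{i\in[n]}f_i(x),
\end{equation}
where the losses $f_i$ are $L$-smooth and the starting point satisfies $F(x_0)-\inf F\le\Delta$. Gradient descent reads all $n$ losses in every iteration. Variance reduction methods such as SVRG \cite{svrg}, SARAH \cite{sarah}, SPIDER \cite{spider} and PAGE \cite{page} compute a full \emph{snapshot gradient} only occasionally, and correct it with sampled gradient differences. Cost and accuracy are measured as follows.

\begin{definition}
A call to the incremental first-order oracle (IFO) at $(i,x)$ returns $f_i(x)$ and $\nabla f_i(x)$. A random point $x$ is $\epsilon$-accurate if $\E\|\nabla F(x)\|^2\le\epsilon$.
\end{definition}

\begin{definition}
The complexity $N(\epsilon)$ of a problem class is the least $N$ for which some randomized algorithm, given $\epsilon$ and the class parameters, returns an $\epsilon$-accurate point within $N$ IFO calls on every instance in every dimension. Indices, query points and the output may depend arbitrarily on past replies.
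\end{definition}

We assume $0<\epsilon<L\Delta$ throughout, since $x_0$ is already $2L\Delta$-accurate.

Li, Ma and Giannakis \cite{l2s} designed Loopless SARAH (L2S) to treat strongly convex, convex and nonconvex problems under this one criterion. Their best bound for convex losses, $\cO(n+\sqrt nL\Delta/\epsilon)$, equals their bound for nonconvex losses. This raises the question of how the optimal complexity depends on the curvature of the losses. The fully nonconvex case was settled recently \cite{peng}. To our knowledge, a logarithmic gap remained for convex losses, and a polynomial gap remained between the convex and nonconvex cases. We close both.

\begin{itemize}
\item \textbf{Convex problems without logarithms:} We prove $N(\epsilon)=\Theta(n+\sqrt{nL\Delta/\epsilon})$. In particular, a constant number of passes over the data gives accuracy $L\Delta/n$.
\item \textbf{The whole range from convex to nonconvex:} For $\rho$-weakly convex losses and every $\rho\in[0,L]$,
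\begin{equation}\label{eq.main}
N(\epsilon)=\Theta\bigg(n+\sqrt{\frac{nL\Delta}{\epsilon}}+\frac{\sqrt{nL\rho}\,\Delta}{\epsilon}\bigg).
\end{equation}
\item \textbf{Strongly convex problems at every accuracy:} For $0<\mu\le L/2$,
\begin{equation}\label{eq.mainsc}
N(\epsilon)=\Theta\bigg(n+n\,\frac{\ln\big(1+\sqrt{\mu\Delta/\epsilon}\big)}{\ln\big(1+\sqrt{n\mu/L}\big)}\bigg).
\end{equation}
This holds whether each loss is $\mu$-strongly convex, or the losses are convex and only their average is $\mu$-strongly convex. As $\mu\to0$, the formula tends to \eqref{eq.main} with $\rho=0$.
\end{itemize}

\textbf{Notation.} The norm $\|\cdot\|$ is Euclidean, and $\|X\|_{L^2}:=(\E\|X\|^2)^{1/2}$. We write $[n]:=\{1,\dots,n\}$ and $D_F(x,y):=F(x)-F(y)-\ip{\nabla F(y)}{x-y}$. The symbols $\cO,\Omega,\Theta$ hide absolute constants only.

\section{Preliminaries}
The problem classes are specified by four assumptions.

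\begin{assumption}\label{as.1}
Every $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}\label{as.2}
Every $f_i+\frac\rho2\|\cdot\|^2$ is convex, where $0\le\rho\le L$.
\end{assumption}
\begin{assumption}\label{as.3}
Every $f_i$ is convex, and $F$ is $\mu$-strongly convex.
\end{assumption}
\begin{assumption}\label{as.4}
Every $f_i$ is $\mu$-strongly convex.
\end{assumption}

Assumption \ref{as.2} is convexity when $\rho=0$, and follows from Assumption \ref{as.1} when $\rho=L$. Assumption \ref{as.4} implies Assumption \ref{as.3}. We set $\kappa:=L/\mu$.

\subsection{Recap of SARAH and Known Bounds}
Given an estimate $v$ of $\nabla F(y)$, SARAH \cite{sarah} estimates $\nabla F(y^+)$ by
\begin{equation}\label{eq.sarah}
v^+=v+\frac1b\sum_{j=1}^b\big[\nabla f_{i_j}(y^+)-\nabla f_{i_j}(y)\big],
\end{equation}
with fresh independent uniform indices $i_j$. The old error is inherited, and a zero-mean increment is added to it.

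\textbf{Convex Problems:} Adding a small quadratic \cite{nesterov12} and running Katyusha \cite{katyusha} gives $\cO\big((n+\sqrt{nL\Delta/\epsilon})\ln(2L\Delta/\epsilon)\big)$. For $n=1$ the logarithm was removed in \cite{ogmg,loz}. The near-optimal finite-sum method of \cite{ztsc} retains logarithmic factors.

\textbf{Nonconvex Problems:} For $\rho=L$, the bound $\cO(n+\sqrt nL\Delta/\epsilon)$ of \cite{spider,l2s,page} is optimal \cite{peng}. Smaller $\rho$ is exploited by Natasha \cite{natasha} and by RapGrad \cite{rapgrad}, whose leading term is $(n\rho+\sqrt{nL\rho})\Delta/\epsilon$ up to logarithms. It is also exploited in the analysis of PAGE in \cite{condat}. We therefore do not claim the factor $\sqrt{nL\rho}$ in an upper bound as new. Our upper bound adds uniformity over all parameters, with no logarithm and no initial quantity other than $\Delta$.

The larger gap is in the lower bounds. Zhou and Gu \cite{zhougu} proved $\Omega(\min\{\sqrt{nL\rho},L\}\Delta/\epsilon)$ for linear-span algorithms. Applying \cite{peng} to $\rho$-smooth losses gives $\Omega(\sqrt n\rho\Delta/\epsilon)$. At $\rho=L/\sqrt n$ both are of order $L\Delta/\epsilon$, whereas the last term of \eqref{eq.main} is $n^{1/4}L\Delta/\epsilon$.

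\textbf{Strongly Convex Problems:} L2S needs $\cO((n+\kappa^2)\ln\frac1\epsilon)$ calls under Assumption \ref{as.3} and $\cO((n+\kappa)\ln\frac1\epsilon)$ under Assumption \ref{as.4} \cite{l2s}. For function values and $\kappa\gg n$, the optimal coefficient of $\ln\frac1\epsilon$ is $\sqrt{n\kappa}$ \cite{katyusha,ws}. For $\kappa\ll n$, the coefficient $n/\ln(n/\kappa)$ was found in \cite{hannah}, with lower bounds for restricted classes of algorithms \cite{hannah,hxz}. Formula \eqref{eq.mainsc} recovers these coefficients for the gradient norm, at every accuracy and against all algorithms.

\section{Tilted SARAH}\label{sec.tis}
An estimate $v$ of $\nabla F(y)$ with error $e:=v-\nabla F(y)$ is the \emph{exact} gradient at $y$ of the tilted function $F+\ip e\cdot$. Tilting every loss by $\ip e\cdot$ leaves all gradient differences unchanged. Hence a variance reduction method anchored at $(y,v)$ has unbiased gradients for the tilted problem, although it does not know $e$.

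Alg.~\ref{alg.1} uses this observation to reduce the gap of a tilted and regularized objective by a constant factor. Its inner step and analysis are standard, following Katyusha \cite{katyusha} in the simplified form of \cite{mig}. All proofs are in the Appendix.

\begin{algorithm}[ht]
\caption{\textsc{Contract}$(F,y,v,\psi)$, for a quadratic $\psi$ with Hessian $\lambda I$}\label{alg.1}
\begin{algorithmic}[1]
\If{$L/\lambda\le n$} $\theta=15/16$, \ $m=\lceil512L/\lambda\rceil$, \ $J=1$
\Else{} $\theta=\frac12\sqrt{n\lambda/L}$, \ $m=n$, \ $J=\lceil16/\theta\rceil$
\EndIf
\State $\eta=(1-\theta)/(2L\theta)$, \ $y^0=z=y$, \ $v^0=v$
\For{$j=0,\dots,J-1$}
\State If $j\ge1$, set $v^j=v+\nabla F(y^j)-\nabla F(y)$
\For{$m$ iterations}
\State $x=\theta z+(1-\theta)y^j$; draw $i\in[n]$ uniformly; $g=\nabla f_i(x)-\nabla f_i(y^j)+v^j$
\State $z\leftarrow\argmin_w\{\ip gw+\psi(w)+\frac1{2\eta}\|w-z\|^2\}$
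\EndFor
\State $y^{j+1}=(1-\theta)y^j+\theta\bar z$, where $\bar z$ is the average of the $m$ new values of $z$
\EndFor
\State \textbf{Output:} $y^+=\frac1J\sum_{j=1}^Jy^j$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.contract}
Let the losses be convex and $L$-smooth, and let $0<\lambda\le L$. Put $G:=F+\ip{v-\nabla F(y)}\cdot+\psi$ and $\delta:=G(y)-\min G$. Alg.~\ref{alg.1} makes $\cO(\min\{L/\lambda,\sqrt{nL/\lambda}\})$ IFO calls, and
\[
\text{(i) }\E G(y^+)-\min G\le\frac\delta8,\qquad
\text{(ii) }\E\|y^+-y\|^2\le\frac{4\delta}\lambda,\qquad
\text{(iii) }\frac1n\sum_i\E\|\nabla f_i(y^+)-\nabla f_i(y)\|^2\le4L\delta .
\]
\end{lemma}

The cost has no additive term $n$. Part (iii) lets us move the anchor to $y^+$ by \eqref{eq.sarah}, again without paying $n$.

\subsection{TiS for Convex Problems}\label{sec.cvx}
TiS is given in Alg.~\ref{alg.2}. It doubles the regularization in every stage, and carries its gradient estimate from stage to stage.

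\begin{algorithm}[ht]
\caption{TiS$(F,y_0,v_0,\lambda)$}\label{alg.2}
\begin{algorithmic}[1]
\State $S=\lceil\log_2(L/\lambda)\rceil$, \ $\lambda_k=2^k\lambda$, \ $\psi_0=\frac\lambda2\|\cdot-y_0\|^2$
\For{$k=0,\dots,S-1$}
\State $y_{k+1}=\textsc{Contract}(F,y_k,v_k,\psi_k)$
\If{$L/\lambda_k\le n$} obtain $v_{k+1}$ from $v_k$ by \eqref{eq.sarah} with $b=\lceil16L/\lambda_k\rceil$
\Else{} $v_{k+1}=v_k+\nabla F(y_{k+1})-\nabla F(y_k)$
\EndIf
\State $\psi_{k+1}=\psi_k+\frac{\lambda_k}2\|\cdot-y_{k+1}\|^2$ \Comment{Hessian $\lambda_{k+1}I$}
\EndFor
\State \textbf{Output:} $y_S$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.tis}
Let the losses be convex and $L$-smooth, and let $0<\lambda\le L$. Put $e_0:=v_0-\nabla F(y_0)$ and
\[
\delta_0:=\max_x\Big\{F(y_0)-F(x)-\ip{e_0}{x-y_0}-\frac\lambda2\|x-y_0\|^2\Big\}.
\]
TiS makes $\cO(\min\{L/\lambda,\sqrt{nL/\lambda}\})$ IFO calls, and
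\[
\|\nabla F(y_S)+e_0\|_{L^2}\le9\sqrt{\lambda\delta_0},\qquad\|y_S-y_0\|_{L^2}\le4\sqrt{\delta_0/\lambda}.
\]
\end{lemma}

If $v_0$ is a snapshot gradient, then $e_0=0$ and
\begin{equation}\label{eq.cvx}
\E\|\nabla F(y_S)\|^2\le81\lambda\,[F(y_0)-\inf F].
\end{equation}

\begin{theorem}\label{thm.cvx}
Under Assumptions \ref{as.1} and \ref{as.2} with $\rho=0$, we have $N(\epsilon)=\Theta(n+\sqrt{nL\Delta/\epsilon})$. This is attained by TiS$(F,x_0,\nabla F(x_0),\epsilon/(81\Delta))$, which makes
\[
n+\cO\big(\min\{L\Delta/\epsilon,\sqrt{nL\Delta/\epsilon}\}\big)\quad\text{IFO calls.}
\]
\end{theorem}

TiS stores $\cO(1)$ vectors, and computes only one snapshot gradient when $\epsilon\ge81L\Delta/n$. It also applies when the initial distance is bounded instead of the gap.

\begin{corollary}\label{cor.R}
For convex $L$-smooth losses with $\|x_0-x^*\|\le R$ for a minimizer $x^*$, and $\epsilon\le L^2R^2/2048$, the complexity is $\cO\big(n\ln\ln(n+2)+\sqrt{nLR}\,\epsilon^{-1/4}\big)$ and $\Omega\big(n+\sqrt{nLR}\,\epsilon^{-1/4}\big)$.
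\end{corollary}

The term $n\ln\ln(n+2)$ is inherited from the function-value method used as a warm start. The next corollary concerns stochastic optimization.

\begin{corollary}\label{cor.online}
Let $F=\E_\xi f(\cdot,\xi)$, with every $f(\cdot,\xi)$ convex and $L$-smooth, and let $\E\|\nabla f(x_0,\xi)-\nabla F(x_0)\|^2\le\sigma^2$. For every integer $N\ge1$, TiS finds $x$ with $\E\|\nabla F(x)\|^2\le100(L\Delta+\sigma^2)/N$ from $\cO(N)$ samples, each queried at no more than two points.
\end{corollary}

By contrast, for a general bounded-variance oracle with one query per sample, a logarithmic factor is unavoidable \cite{foster}.

\subsection{TiS for Nonconvex Problems}\label{sec.nc}
Fix $\lambda\in[\rho,L]$ with $\lambda>0$. The function $F_t:=F+\frac\lambda2\|\cdot-x_t\|^2$ is an average of convex $2L$-smooth losses. Calls on $F_t$ therefore use $2L$ in place of $L$. Alg.~\ref{alg.3} takes inexact proximal steps on tilted objectives, and calls TiS once at the end.

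\begin{algorithm}[ht]
\caption{TiS-NC$(x_0,\lambda,T)$}\label{alg.3}
\begin{algorithmic}[1]
\State $q=\lceil\sqrt{n\lambda/L}\,\rceil$, \ $b=\lceil8\sqrt{nL/\lambda}\,\rceil$, \ $v_0=\nabla F(x_0)$; draw $\tau\in\{0,\dots,T-1\}$ uniformly
\For{$t=0,\dots,\tau-1$}
\State $x_{t+1}=\textsc{Contract}(F_t,x_t,v_t,\frac\lambda2\|\cdot-x_t\|^2)$
\If{$q$ divides $t+1$} $v_{t+1}=\nabla F(x_{t+1})$
\Else{} obtain $v_{t+1}$ from $v_t$ by \eqref{eq.sarah}, with the original losses and batch size $b$
\EndIf
\EndFor
\State \textbf{Output:} $\hat x=\text{TiS}(F_\tau,x_\tau,v_\tau,\lambda)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem.nc}
Under Assumptions \ref{as.1} and \ref{as.2}, TiS-NC makes $n+\cO(T\sqrt{nL/\lambda})$ IFO calls, and $\E\|\nabla F(\hat x)\|^2\le320\lambda\Delta/T$.
\end{lemma}

\begin{theorem}\label{thm.nc}
Under Assumptions \ref{as.1} and \ref{as.2}, formula \eqref{eq.main} holds for all $n\ge1$ and $\rho\in[0,L]$. It is attained by TiS-NC with $\lambda=\max\{\rho,\epsilon/\Delta\}$ and $T=\lceil320\lambda\Delta/\epsilon\rceil$.
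\end{theorem}

Thus negative curvature leaves the order of the complexity unchanged exactly when $\rho=\cO\big(\epsilon/\Delta+n\epsilon^2/(L\Delta^2)\big)$. Beyond that level, the complexity grows as $\sqrt\rho$ all the way to $\rho=L$.

\subsection{TiS for Strongly Convex Problems}\label{sec.sc}
TiS-SC restarts TiS. Starting from $\tilde x^0=x_0$, it sets
\[
\tilde x^s=\text{TiS}\big(F,\tilde x^{s-1},\nabla F(\tilde x^{s-1}),\tfrac1{81}\min\{\mu,L/n\}\big).
\]

\begin{lemma}\label{lem.sc}
Under Assumptions \ref{as.1} and \ref{as.3}, each round of TiS-SC makes $\cO(n+\sqrt{n\kappa})$ IFO calls. With $\omega:=\frac12\min\{1,\kappa/n\}$ and $s\ge1$,
\[
\E\|\nabla F(\tilde x^s)\|^2\le2\mu\omega^s[F(x_0)-\min F]\le\omega^s\|\nabla F(x_0)\|^2 .
\]
\end{lemma}

\begin{theorem}\label{thm.sc}
Let $0<\mu\le L/2$. Under Assumption \ref{as.1} and either Assumption \ref{as.3} or Assumption \ref{as.4}, formula \eqref{eq.mainsc} holds. It is attained by TiS-SC if $\epsilon\le\mu\Delta$, and by the method of Theorem \ref{thm.cvx} otherwise.
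\end{theorem}

\section{Discussions}
\subsection{Comparison with Recursive Regularization}
Accumulating quadratics of growing strength is due to Allen-Zhu \cite{az18}, and was developed further in \cite{foster}. Lan, Ouyang and Zhang \cite{loz} showed that it loses no logarithm with exact gradients, because the stage costs decay geometrically. For finite sums, that decay stops at $n$ if every stage starts with a snapshot gradient. The result is an overhead of order $n\ln(L\Delta/\epsilon)$.

TiS keeps the decay going below $n$. A tilt changes only slightly from one stage to the next, and later stages work on the tilted function. Each estimation error is therefore paid for once. Inexact and nested anchors appear in SCSG \cite{scsg} and SNVRG \cite{snvrg}. The new point here is that each added regularizer absorbs the change of tilt, as shown in \eqref{eq.absorb}.

\subsection{Why the Factor $\sqrt{nL\rho}$ Is Necessary}
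For $\rho>L/n$, our hard instance is a sequence of stages. Each has a scalar $a$ and a vector $b\in\R^m$. The convex term $\frac n{2\sqrt m}(b_j-a)^2$ is placed in one randomly chosen loss, with different losses for different $j$. After averaging, these terms pull $b$ with unit strength, but put curvature $\sqrt m$ on $a$. A concave term shared by all losses cancels that curvature. Thus $L$ is of order $n/\sqrt m$ and $\rho$ is of order $\sqrt m$, so $\sqrt{nL\rho}$ is of order $n$.

The next stage opens only after half of the $m$ terms have been found, which takes $\Omega(n)$ calls. Meanwhile the gradient stays bounded away from zero, and a stage lowers $F$ by only $\cO(1)$.

Several ingredients are borrowed. Random directions and flat regions come from \cite{ws,cdhs}. The links of a chain are distributed among losses in \cite{hxz}. A gate that tests alignment with a direction spread over many losses is the idea of \cite{peng}, whose nonconvex bound corresponds to $m=n$. For $\rho\le L/n$ we read a long path through a spread-out direction, as in \cite{zhou26}. The cancellation that separates $\rho$ from $L$ is, to our knowledge, new.

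\section{Conclusions and Future Work}
We determined the complexity of finding small gradients of finite sums, up to absolute constants, for strongly convex, convex and weakly convex losses. The results are theoretical, and the constants were not optimized. The algorithms use the class parameters, and the hard instances have very large dimension. It would be useful to attain the same bounds with a single loop as simple as that of L2S.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Useful Lemmas and Facts}
We use the following facts from \cite[Section 2.1]{nesterov04}. For convex $L$-smooth losses,
\begin{equation}\label{eq.coco}
\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L\,D_F(x,y).
\end{equation}
An $L$-smooth function $G$ satisfies $\|\nabla G(x)\|^2\le2L[G(x)-\inf G]$. A $\lambda$-strongly convex $G$ with minimizer $u$ satisfies
\begin{equation}\label{eq.strong}
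\frac\lambda2\|x-u\|^2\le G(x)-G(u)\le\frac1{2\lambda}\|\nabla G(x)\|^2 .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem.contract}]
Let $H:=G-\psi$ and $u:=\argmin G$. Then $v^j=\nabla H(y^j)$ and $D_H=D_F$. Consider one inner step $z\to z^+$, and put
\[
w:=\theta z^++(1-\theta)y^j,\qquad\xi:=g-\nabla H(x).
\]
Conditionally on the past, $\E\xi=0$, and $\E\|\xi\|^2\le2LD_H(y^j,x)$ by \eqref{eq.coco}. Since $w-x=\theta(z^+-z)$, smoothness and Young's inequality give
\[
H(w)\le H(x)+\theta\ip g{z^+-z}+\frac{1-\theta}{2L}\|\xi\|^2+\frac{L\theta^2}{1-\theta}\|z^+-z\|^2 .
\]
The last coefficient equals $\theta/(2\eta)$. The definition of $z^+$ gives
\[
\ip g{z^+-z}+\psi(z^+)+\frac{\|z^+-z\|^2}{2\eta}\le\ip g{u-z}+\psi(u)+\frac{\|z-u\|^2-\|z^+-u\|^2}{2\eta}.
\]
Because $\theta(u-z)=\theta(u-x)+(1-\theta)(y^j-x)$, convexity gives
\[
H(x)+\theta\ip{\nabla H(x)}{u-z}+(1-\theta)D_H(y^j,x)\le\theta H(u)+(1-\theta)H(y^j).
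\]
Combine these three inequalities with $\psi(w)\le\theta\psi(z^+)+(1-\theta)\psi(y^j)$ to obtain
\[
\E G(w)-G(u)\le(1-\theta)[G(y^j)-G(u)]+\frac{L\theta^2}{1-\theta}\big(\|z-u\|^2-\E\|z^+-u\|^2\big).
\]
Let $\delta^j:=\E G(y^j)-G(u)$, and let $r_j$ be $\E\|z-u\|^2$ after $j$ inner loops. The point $y^{j+1}$ is the average of the $m$ points $w$. Hence
\[
\delta^{j+1}\le(1-\theta)\delta^j+\frac{L\theta^2}{(1-\theta)m}(r_j-r_{j+1}),\qquad r_0\le\frac{2\delta}\lambda .
\]
If $L/\lambda\le n$, this gives $\delta^1\le\delta/16+32L\delta/(m\lambda)\le\delta/8$, at cost $2m=\cO(L/\lambda)$. Otherwise $\theta\le1/2$, and the coefficient of $r_j-r_{j+1}$ is at most $\lambda/2$. Summation gives $\theta\sum_{j=1}^J\delta^j\le2\delta$. The expected gap at $y^+$ is then at most $2\delta/(\theta J)\le\delta/8$, at cost at most $3nJ=\cO(\sqrt{nL/\lambda})$. This proves (i).

For every $x$ we have $G(x)-G(u)=D_F(x,u)+\frac\lambda2\|x-u\|^2$. Apply this at $y$ and $y^+$, and use the triangle inequality in $L^2$ through $u$. Since $(\sqrt2+\sqrt{2/8})^2\le4$, we obtain (ii), and with \eqref{eq.coco} also (iii).
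\end{proof}

\section{Technical Proofs of the Upper Bounds}
\subsection{Proof of Lemma \ref{lem.tis}}
Define
\[
e_k:=v_k-\nabla F(y_k),\qquad G_k:=F+\ip{e_k}\cdot+\psi_k,\qquad\delta_k:=G_k(y_k)-\min G_k .
\]
This agrees with the stated $\delta_0$. The increment $\zeta_k:=e_{k+1}-e_k$ is zero if $L/\lambda_k>n$. Otherwise it is a centered average of $b\ge16L/\lambda_k$ conditionally independent gradient differences. In both cases, Lemma \ref{lem.contract}(iii) gives
\begin{equation}\label{eq.zeta}
\E\|\zeta_k\|^2\le\tfrac14\lambda_k\E\delta_k .
\end{equation}
Since $G_{k+1}=G_k+\ip{\zeta_k}\cdot+\frac{\lambda_k}2\|\cdot-y_{k+1}\|^2$,
\begin{align}
\delta_{k+1}&=\max_x\Big\{G_k(y_{k+1})-G_k(x)-\ip{\zeta_k}{x-y_{k+1}}-\frac{\lambda_k}2\|x-y_{k+1}\|^2\Big\}\nonumber\\
&\le G_k(y_{k+1})-\min G_k+\frac{\|\zeta_k\|^2}{2\lambda_k}.\label{eq.absorb}
\end{align}
By Lemma \ref{lem.contract}(i) and \eqref{eq.zeta}, $\E\delta_{k+1}\le\frac14\E\delta_k$. Hence $s_k:=\sqrt{\lambda_k\E\delta_k}$ satisfies $s_k\le2^{-k/2}s_0$.

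Next, $\nabla\psi_0(y_0)=0$ and $\nabla\psi_{k+1}(y_{k+1})=\nabla\psi_k(y_k)+\lambda_k(y_{k+1}-y_k)$. Therefore
\[
\nabla F(y_S)+e_0=\nabla G_S(y_S)-\sum_{k<S}\zeta_k-\sum_{k<S}\lambda_k(y_{k+1}-y_k).
\]
The function $G_S$ is $2\lambda_S$-smooth, so $\|\nabla G_S(y_S)\|_{L^2}\le2s_S$. Also $\|\zeta_k\|_{L^2}\le s_k/2$ by \eqref{eq.zeta}, and $\lambda_k\|y_{k+1}-y_k\|_{L^2}\le2s_k$ by Lemma \ref{lem.contract}(ii). It follows that
\[
\|\nabla F(y_S)+e_0\|_{L^2}\le\frac52s_0\sum_{k\ge0}2^{-k/2}\le9s_0,\qquad
\|y_S-y_0\|_{L^2}\le\frac{2s_0}\lambda\sum_{k\ge0}8^{-k/2}\le\frac{4s_0}\lambda .
\]
For $k<S$ we have $L/\lambda_k>1$, and stage $k$ costs $\cO(\min\{L/\lambda_k,\sqrt{nL/\lambda_k}\})$. Both expressions decay geometrically in $k$, which gives the total cost.\qed

\subsection{Proof of Lemma \ref{lem.nc}}
For the analysis, continue the loop until $x_T$, independently of $\tau$. Put $e_t:=v_t-\nabla F(x_t)=v_t-\nabla F_t(x_t)$ and
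\[
\delta_t:=\max_x\big\{F(x_t)-F(x)-\ip{e_t}{x-x_t}-\lambda\|x-x_t\|^2\big\}.
\]
This is the gap $\delta$ of Lemma \ref{lem.contract} at step $t$. Part (i) of that lemma and the inequality $\ip{e_t}w+\lambda\|w\|^2\ge-\|e_t\|^2/(4\lambda)$ give
\begin{equation}\label{eq.descent}
\E F(x_{t+1})\le\E F(x_t)-\frac78\E\delta_t+\frac1{4\lambda}\E\|e_t\|^2 .
\end{equation}
At multiples of $q$ the error is zero. In between, its increments are martingale differences. Adding the same quadratic to all losses does not change the variance of a gradient difference. Lemma \ref{lem.contract}(iii), with smoothness $2L$, therefore gives $\E\|e_{t+1}\|^2\le\E\|e_t\|^2+8L\E\delta_t/b$. Each increment persists for at most $q-1$ steps, so
\begin{equation}\label{eq.err}
\sum_{t<T}\E\|e_t\|^2\le\frac{8L(q-1)}b\sum_{t<T}\E\delta_t\le\lambda\sum_{t<T}\E\delta_t .
\end{equation}
Summing \eqref{eq.descent} yields $\E\delta_\tau\le8\Delta/(5T)$. Now write
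\[
\nabla F(\hat x)=[\nabla F_\tau(\hat x)+e_\tau]-\lambda(\hat x-x_\tau)-e_\tau .
\]
Apply Lemma \ref{lem.tis} conditionally on the input of the final call, whose initial gap is $\delta_\tau$. Together with \eqref{eq.err}, this gives $\|\nabla F(\hat x)\|_{L^2}\le(9+4+1)\sqrt{\lambda\E\delta_\tau}$. The accuracy bound follows because $196\cdot8/5\le320$.

Snapshots after the first cost at most $nT/q\le T\sqrt{nL/\lambda}$. Each batch, each call of \textsc{Contract}, and the final call of TiS costs $\cO(\sqrt{nL/\lambda})$.\qed

\subsection{Proof of Lemma \ref{lem.sc}}
Here $L/\lambda=81\max\{\kappa,n\}$, which gives the cost. Since $81\lambda=2\mu\omega$, \eqref{eq.cvx} reads
\[
\E\|\nabla F(\tilde x^s)\|^2\le2\mu\omega\,\E[F(\tilde x^{s-1})-\min F].
\]
By \eqref{eq.strong}, the expected gap contracts by $\omega$ in every round. Induction proves the first inequality, and \eqref{eq.strong} proves the second.\qed

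\subsection{Upper Bounds in Theorems \ref{thm.cvx}--\ref{thm.sc}}
For Theorem \ref{thm.cvx}, use \eqref{eq.cvx} and the cost in Lemma \ref{lem.tis}. For Theorem \ref{thm.nc}, we have $T\le321\lambda\Delta/\epsilon$. Lemma \ref{lem.nc} gives the cost $n+\cO(\sqrt{nL\lambda}\,\Delta/\epsilon)$, which is \eqref{eq.main}.

For Theorem \ref{thm.sc}, put
\begin{equation}\label{eq.XZ}
X:=\sqrt{\mu\Delta/\epsilon},\qquad Z:=\sqrt{n\mu/L},\qquad N^*:=n+n\frac{\ln(1+X)}{\ln(1+Z)} .
\end{equation}
Note that $nX/Z=\sqrt{nL\Delta/\epsilon}$. If $X<1$, then $N^*\ge n+(\ln2)nX/Z$, so Theorem \ref{thm.cvx} suffices. If $X\ge1$, Lemma \ref{lem.sc} shows that $\lceil\ln(2X^2)/\ln(1/\omega)\rceil$ rounds suffice, and $\ln(2X^2)\le3\ln(1+X)$. For $Z\le1$, we have $\omega=1/2$ and a round costs $\cO(n/Z)=\cO(n/\ln(1+Z))$. For $Z>1$, a round costs $\cO(n)$ and $1/\omega=2Z^2\ge1+Z$. In both cases the total is $\cO(N^*)$.\qed

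\section{Technical Proofs of the Lower Bounds}
We take $x_0=0$. Auxiliary symbols from the algorithms are reused with new meanings.

\subsection{Hiding Links Among the Losses}
A \emph{linked system} starts from a function on $\R^M$ of the form
\begin{equation}\label{eq.system}
F^0(z)=\frac12\|z\|^2+\frac12\sum_jw_jz_j^2+\frac12\sum_\ell\ip{c_\ell}z^2+\Phi(z).
\end{equation}
Each of the finitely many \emph{links} $\ell$ has a set $I_\ell\subseteq[n]$ of exactly $r$ \emph{candidates}. A rule assigns to a set $Y$ of \emph{found} links a set $\cK=\cK(Y)\subseteq[M]$ of \emph{known} coordinates. A link is \emph{live} if the support of $c_\ell$ meets both $\cK$ and its complement. We consider only sets $Y$ obtained from $\emptyset$ by adding one live link at a time. Let $z_\cK$ be $z$ with its unknown coordinates set to zero.

We require the following, for constants $A\le1\le B$ and $\Delta^0,g,J,\tau_0>0$.
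\begin{enumerate}
\item[(S1)] The quadratic form $F^0-\Phi$ is positive definite. The function $\Phi$ is smooth, with bounded gradient and Hessian. Also $\Phi(0)=0$ and $\inf F^0\ge-\Delta^0$.
\item[(S2)] For all $z$ and $i$,
\begin{gather*}
I+\diag(\min\{w_j,0\})+\nabla^2\Phi(z)\succeq AI,\\
I+\diag(\max\{w_j,0\})+n\sum_{\ell:\,i\in I_\ell}c_\ell c_\ell^\top+\nabla^2\Phi(z)\preceq BI .
\end{gather*}
\item[(S3)] The set $\cK$ grows with $Y$ and contains the supports of all found links. Live links have pairwise disjoint candidate sets.
\item[(S4)] If $|z_j|<\tau_0$ for all $j\notin\cK$, then $\Phi(z)=\Phi(z_\cK)$.
\item[(S5)] If $|Y|<J$, then $\|\nabla F^0(z_\cK)\|\ge g$ for all $z$.
\end{enumerate}

\begin{lemma}\label{lem.hide}
Fix a linked system and $s,\Delta>0$. For every randomized algorithm making $N\le rJ/16$ IFO calls, there is an instance with gap at most $\Delta$ and $s(A-\frac18)I\preceq\nabla^2f_i\preceq s(B+\frac18)I$ on which the output satisfies
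\[
\E\|\nabla F(\hat x)\|^2\ge\frac{s\Delta g^2}{16\Delta^0}.
\]
\end{lemma}

\begin{proof}
Replacing $f_i(x)$ by $\alpha f_i(\sqrt{s/\alpha}\,x)$ multiplies Hessians by $s$, the gap by $\alpha$, and squared gradients by $\alpha s$. Taking $\alpha=\Delta/(2\Delta^0)$, it suffices to treat $s=1$ and $\Delta=2\Delta^0$, and to prove the bound $g^2/8$. Below, $C$ denotes constants that depend only on the system.

\emph{Step 1: flat regions.} For $\tau\in(0,1)$, take a smooth even function $h$ with $h=0$ on $[-\tau,\tau]$, $0\le h''\le1$, and $h''=1$ outside $[-2\tau,2\tau]$. Then $|h'(t)-t|\le2\tau$. Give each link an independent uniform \emph{owner} $o(\ell)\in I_\ell$, and define
\[
W_i(z):=\sum_jw_jh(z_j)+n\sum_{\ell:\,o(\ell)=i}h(\ip{c_\ell}z)+\Phi(z).
\]
The average $W$ of the $W_i$ does not depend on the owners. The function $F^\tau:=\frac12\|\cdot\|^2+W$ satisfies $\|\nabla F^\tau-\nabla F^0\|\le C\tau$ and $|F^\tau(z)-F^0(z)|\le C\tau\|z\|$. By (S1), $F^0$ grows quadratically. We can thus fix $\tau$ so small that
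\begin{equation}\label{eq.tau}
\inf F^\tau\ge-2\Delta^0,\qquad\|\nabla F^\tau-\nabla F^0\|\le g/4 .
\end{equation}
Also by (S1), $\ip{\nabla F^\tau(z)}z\ge c\|z\|^2-C\|z\|$ for some $c\in(0,1]$.

\emph{Step 2: the instance.} Split $\R^{MD}$ into $M$ blocks of dimension $D$. Let $u_j$ be an independent uniform unit vector in block $j$, and let $U$ have the orthonormal columns $u_j$. Fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. For $R\ge1$ and $\nu\in(0,1)$, put $\chi(x):=\chi_0(\nu\ln(\|x\|/R))$, with $\chi(0):=1$. Define
\[
f_i(x):=\tfrac12\|x\|^2+\chi(x)W_i(U^\top x).
\]
The cutoff $\chi$ equals $1$ for $\|x\|\le R$, and $0$ for $\|x\|\ge R':=Re^{1/\nu}$. It satisfies $\|\nabla\chi\|\le C\nu/\|x\|$ and $\|\nabla^2\chi\|\le C\nu/\|x\|^2$. For $\|x\|\ge1$, we have $|W_i(U^\top x)|\le C\|x\|^2$ and $\|\nabla W_i(U^\top x)\|\le C\|x\|$. Hence $\nabla^2f_i$ is within $C\nu$ of $I+\chi U\nabla^2W_iU^\top$. By (S2), the latter matrix lies between $AI$ and $BI$. Moreover, for $\|x\|\ge R$,
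\[
\ip{\nabla F(x)}x\ge c\|x\|^2-C\|x\|-C\nu\|x\|^2 .
\]
Choose $\nu$ small and $R$ large, independently of $D$. The Hessian bounds then hold, and $\|\nabla F(x)\|\ge g$ whenever $\|x\|\ge R$. Finally, $F(0)=0$ and $F(x)\ge\chi(x)F^\tau(U^\top x)\ge-2\Delta^0$.

\emph{Step 3: an idealized run.} Fix the random seed of the algorithm, and start with $Y=\emptyset$. Consider a query $(i,x)$, with $\cK$ the current known set. By (S3), at most one live link has $i$ as a candidate. If there is one, we \emph{test} it: the link joins $Y$ if $i$ is its owner, and otherwise candidate $i$ is excluded. We answer the query with $W_i$ replaced by
\[
\widetilde W_i(z):=\sum_{j\in\cK}w_jh(z_j)+n\sum_{\substack{\ell:\,o(\ell)=i\\ \operatorname{supp}(c_\ell)\cap\cK\ne\emptyset}}h(\ip{c_\ell}z)+\Phi(z_\cK),
\]
and then update $\cK$. Every link in this sum is either supported in the old known set or has just been found.

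Let the history consist of the test outcomes, the vectors $u_j$ of known coordinates, and the owners of links supported on known coordinates. Each reply is determined by the updated history. Each update reveals only test outcomes and independent variables selected by the history. By induction, conditionally on the history, every unknown $u_j$ is still uniform. Likewise, the owner of every link not supported in $\cK$ is uniform among its remaining candidates.

Call a test \emph{early} if fewer than $r/2$ candidates of its link have been excluded. An early test succeeds with conditional probability at most $2/r$. A link found by any other test has used at least $r/2$ queries. Thus at the end $\E|Y|\le4N/r$, and $\mathbb P(|Y|\ge J)\le1/4$.

\emph{Step 4: comparison with the real run.} Choose $\tau'\in(0,\min\{\tau,\tau_0\})$ so small that $\|z-z_\cK\|_\infty<\tau'$ has two consequences. First, $|\ip{c_\ell}z|\le\tau$ for links supported outside $\cK$. Second, $\|\nabla F^0(z)-\nabla F^0(z_\cK)\|\le g/4$. On this open set of $z$, (S4) gives $W_i=\widetilde W_i$.

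Call the idealized run \emph{good} if every query or output $x$ with $\|x\|\le R'$ has $|\ip{u_j}x|<\tau'$ for all coordinates $j$ unknown at that time. By Step 3 and Chebyshev's inequality, the run fails to be good with probability at most $(N+1)MR'^2/(D\tau'^2)$. This is at most $1/4$ for large $D$. In a good run all replies are the true ones, so the two runs coincide.

With probability at least $1/2$, the run is good and $|Y|<J$. In that event, either $\|\hat x\|\ge R$ and $\|\nabla F(\hat x)\|\ge g$, or $\|\hat x\|<R$. In the latter case, with $z=U^\top\hat x$, \eqref{eq.tau} and (S5) give
\[
\|\nabla F(\hat x)\|\ge\|U^\top\nabla F(\hat x)\|=\|\nabla F^\tau(z)\|\ge\|\nabla F^0(z_\cK)\|-g/2\ge g/2 .
\]
Averaging over the seed, some choice of $U$ and the owners gives $\E\|\nabla F(\hat x)\|^2\ge g^2/8$.
\end{proof}

\subsection{Lower Bounds in Theorems \ref{thm.cvx} and \ref{thm.sc}}
All instances in this subsection have strongly convex losses, so they serve for both Assumptions \ref{as.3} and \ref{as.4}.

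\textbf{The term $n$.} On $\R$, let $f_i(x)=\frac L2x^2$, and add $\pm n\sqrt{2L\Delta}\,x$ to one uniformly chosen loss, with a uniform sign. The gap is $\Delta$. An algorithm with at most $n/2$ calls misses that loss with probability at least $1/2$. In that event its output is independent of the sign, so the conditional mean of $|F'(\hat x)|^2$ is at least $2L\Delta$. Since $\epsilon<L\Delta$, we get $N(\epsilon)>n/2$ for all our classes.

\textbf{The case $\mu\Delta\ge256\epsilon$.} We use a version of Nesterov's quadratic chain \cite{nesterov04}. Let $k:=\kappa/(16n)$, and consider on $\ell^2$
\[
F^\infty(z):=\frac12\|z\|^2+\frac k2\sum_{j\ge1}(z_j-z_{j+1})^2-z_1 .
\]
Let $q\in(0,1)$ solve $k(1-q)^2=q$. Substitution shows that the minimizer is $z_j^*=(1-q)q^{j-1}$. The minimum is $-\Delta^0$, with $\Delta^0:=(1-q)/2$.

For an integer $J\ge1$, let $F^0$ be the restriction of $F^\infty$ to the first $J+1$ coordinates. It has the form \eqref{eq.system} with $\Phi(z)=-z_1$, $w_{J+1}=k$, all other $w_j=0$, and links $\ip{c_j}z=\sqrt k(z_j-z_{j+1})$ for $j\le J$. Take $I_j=[n]$ and $\cK(Y)=\{1,\dots,|Y|+1\}$. Conditions (S1)--(S4) hold with $A=1$ and $B=1+4nk=1+\kappa/4$.

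If $z$ is supported on $[J]$, then $\nabla F^0(z)=\nabla F^\infty(z)$. By strong convexity,
\[
\|\nabla F^0(z)\|^2\ge\|z-z^*\|^2\ge\sum_{j>J}(z_j^*)^2\ge q^{2J}\Delta^0=:g^2,
\]
which is (S5).

Apply Lemma \ref{lem.hide} with $s=8\mu/7$. The Hessians lie between $\mu I$ and $\frac17(9\mu+2L)I\preceq LI$. With at most $nJ/16$ calls, the expected squared gradient exceeds $\mu\Delta q^{2J}/16$. In the notation of \eqref{eq.XZ},
\[
q^{-1/2}=q^{1/2}+k^{-1/2}\le1+4Z\le(1+Z)^4 .
\]
So $J:=\lfloor\ln(X^2/16)/(16\ln(1+Z))\rfloor$ gives $N(\epsilon)>nJ/16$, provided $J\ge1$. Together with $N(\epsilon)>n/2$, we obtain $N(\epsilon)=\Omega(n(J+1))$ whether or not $J\ge1$. Since $X\ge16$, we have $\ln(X^2/16)\ge\frac12\ln(1+X)$. Hence $N(\epsilon)=\Omega(N^*)$.

\textbf{The case $\mu\Delta<256\epsilon$, including $\mu=0$.} We show $N(\epsilon)=\Omega(n+\sqrt{nL\Delta/\epsilon})$. If $L\Delta/\epsilon\le512n$, the term $n$ suffices. Otherwise, apply the previous case with $\mu':=256\epsilon/\Delta\in(\mu,L/2]$. It gives $N(\epsilon)=\Omega(\sqrt{nL/\mu'})=\Omega(\sqrt{nL\Delta/\epsilon})$. This completes the proof of Theorem \ref{thm.cvx}.

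For $\mu>0$ and $X<16$, we have $N^*=\cO(n)$ if $Z\ge1$, and $N^*=\cO(n+nX/Z)$ if $Z<1$. This completes the proof of Theorem \ref{thm.sc}.\qed

\subsection{Lower Bound in Theorem \ref{thm.nc}}
Theorem \ref{thm.cvx} supplies the first two terms of \eqref{eq.main}. It remains to obtain the third for $\rho>0$.

Fix a smooth nonincreasing function $\gamma$ with $\gamma=1$ on $(-\infty,1/4]$ and $\gamma=0$ on $[4/9,\infty)$. Fix a smooth nondecreasing function $V$ with $V=0$ on $(-\infty,-2]$, $V'\ge2$ on $[-1,3/4]$, and $V'=0$ on $[1,\infty)$. For integers $m,T\ge1$, let
\[
p:=m^{-1/2}(1,\dots,1)\in\R^m,\qquad\Gamma(b):=\gamma(\|b-p\|^2).
\]
The variable $z$ consists of $T$ stages $(a_t,b_t)\in\R\times\R^m$, and $b_0:=p$ is a constant. For a symmetric matrix $H\succeq I$, define
\begin{equation}\label{eq.hard}
F^0(z):=\frac12\sum_{t=1}^T\big[(b_t-a_tp)^\top H(b_t-a_tp)+a_t^2\big]+\Phi(z),\qquad
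\Phi(z):=V(0)-\sum_{t=1}^T\Gamma(b_{t-1})V(a_t).
\end{equation}
The terms of $\Phi$ involve disjoint variables, and the first two derivatives of $\Gamma$ are bounded independently of $m$. So there is an absolute constant $C_0\ge\max V$ with $\|\nabla^2\Phi\|\le C_0$. Condition (S1) holds with $\Delta^0=C_0T$.

\begin{lemma}\label{lem.gate}
If $\|\nabla F^0(z)\|\le1/4$, then $\|b_t-p\|\le1/2$ for all $t\le T$.
\end{lemma}

\begin{proof}
The claim holds for $t=0$. Suppose it holds for $t-1$, so that $\Gamma(b_{t-1})=1$. Write $a=a_t$, $b=b_t$ and $\xi=\nabla_{b_t}F^0(z)$. Then
\[
\xi=H(b-ap)+\beta(b-p),
\]
where $\beta=-2V(a_{t+1})\gamma'(\|b-p\|^2)\ge0$ for $t<T$, and $\beta=0$ for $t=T$. Put $P:=H(H+\beta I)^{-1}$, so that $0\preceq P\preceq I$. Solving for $b$ gives $b-ap=(H+\beta I)^{-1}[\xi-\beta(a-1)p]$. Hence
\begin{align}
b-p&=(a-1)Pp+(H+\beta I)^{-1}\xi,\label{eq.b}\\
\partial_{a_t}F^0(z)&=a-V'(a)+\beta(a-1)\,p^\top Pp-p^\top P\xi .\label{eq.a}
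\end{align}
In \eqref{eq.a}, the third term is a nonnegative multiple of $a-1$, and the last has absolute value at most $1/4$. The derivative is therefore at least $3/4$ if $a\ge1$. It is at most $-3/4$ if $a\le-1$, and at most $-1$ if $-1\le a\le3/4$. All three cases contradict the hypothesis, so $3/4<a<1$. Now \eqref{eq.b} gives $\|b-p\|\le1/4+1/4$.
\end{proof}

We write \eqref{eq.hard} in the form \eqref{eq.system} in two ways. Each has links $(t,j)$ for $t\in[T]$ and $j\in[m]$. Put $C_1:=C_0+6$.

\textbf{Paths, for $\rho\le L/n$.} Let $m:=\lfloor\sqrt{L/(n\rho)}\rfloor$. Define $H$ by $y^\top Hy=m^2\sum_{j=1}^m(y_j-y_{j-1})^2$, with $y_0:=0$. The Cauchy--Schwarz inequality gives $H\succeq I$. Take
\[
\ip{c_{t,j}}z=m(b_{t,j}-b_{t,j-1}),\qquad b_{t,0}:=a_t/\sqrt m .
\]
Set $w=-1$ on the $b$-coordinates and $w=0$ on the $a$-coordinates. All candidate sets equal $[n]$, so $r=n$. Condition (S2) holds with $A=-C_0$ and $B=1+4nm^2+C_0$. With $s:=\rho/C_1$, the Hessians in Lemma \ref{lem.hide} lie between $-\rho I$ and $\rho nm^2I\preceq LI$.

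\textbf{Stars, for $\rho>L/n$.} Let $m:=\lfloor n\rho/L\rfloor\in[n]$ and $H:=I$. Take
\[
\ip{c_{t,j}}z=m^{-1/4}(b_{t,j}-a_t).
\]
Set $w=-m^{-1/2}$ on the $b$-coordinates and $w=1-\sqrt m$ on the $a$-coordinates. This reproduces \eqref{eq.hard}, because
\[
\|b-ap\|^2+a^2=\frac1{\sqrt m}\sum_{j=1}^m(b_j-a)^2+\Big(1-\frac1{\sqrt m}\Big)\|b\|^2+(2-\sqrt m)a^2 .
\]
Choose disjoint sets $I_1,\dots,I_m\subseteq[n]$ of size $r=\lfloor n/m\rfloor$, and give link $(t,j)$ the candidates $I_j$. A loss is a candidate for at most one link per stage, and different stages use different coordinates. Thus (S2) holds with $A=1-\sqrt m-C_0$ and $B=1+2n/\sqrt m+C_0$. With $s:=L\sqrt m/(C_1n)$, the Hessians in Lemma \ref{lem.hide} lie between $-(Lm/n)I\succeq-\rho I$ and $LI$.

\textbf{Known coordinates.} In both systems, call a stage \emph{passed} when at least $m/2$ of its links have been found. Let $t^*$ be the first stage that is not passed. The known coordinates are those of all earlier stages, the coordinate $a_{t^*}$, and $b_{t^*,j}$ for every found link $(t^*,j)$. If all stages are passed, every coordinate is known.

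Only links of stage $t^*$ can be live. For paths, the found links of that stage form an initial segment, so only one link is live. For stars, the live links have disjoint candidate sets. This gives (S3).

For $t\ge t^*$, more than half of the coordinates of $b_t$ are unknown. If they are all smaller than $\tau_0:=1/(20\sqrt m)$ in absolute value, then $\|b_t-p\|^2\ge\frac12(0.95)^2>4/9$, and so $\Gamma(b_t)=0$. The remaining terms of $\Phi$ use only known coordinates. This gives (S4).

If $|Y|<J:=mT/2$, then some stage is not passed. Every point supported on $\cK$ then has $\|b_T-p\|^2>1/2$. Lemma \ref{lem.gate} gives (S5) with $g=1/4$.

\textbf{Counting calls.} Let $T:=\lfloor s\Delta/(512C_0\epsilon)\rfloor$. If $T\ge1$, Lemma \ref{lem.hide} shows that $rmT/32$ calls leave an expected squared gradient of at least $s\Delta/(256C_0T)>\epsilon$. For paths, $rm=nm$. For stars, $n/2\le rm\le n$. In both cases $rms=\Theta(\sqrt{nL\rho})$, and hence
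\[
N(\epsilon)>\frac{rmT}{32}=\Omega\Big(\frac{\sqrt{nL\rho}\,\Delta}\epsilon\Big).
\]
If $T=0$, then $s\Delta/\epsilon=\cO(1)$. For stars, this gives $\sqrt{nL\rho}\,\Delta/\epsilon=\cO(n)$. For paths, it gives $\rho\Delta/\epsilon=\cO(1)$, and so $\sqrt{nL\rho}\,\Delta/\epsilon=\cO(\sqrt{nL\Delta/\epsilon})$. Either way the third term of \eqref{eq.main} is dominated by the first two.\qed

\section{Proofs of the Corollaries}
\begin{proof}[Proof of Corollary \ref{cor.R}]
For convex $L$-smooth losses, the method of Song, Jiang and Ma \cite{vrada} returns $y$ with $\E F(y)-\min F\le\delta$ in $\cO(n\ln\ln(n+2)+\sqrt{nLR^2/\delta})$ IFO calls. Take $\delta=R\sqrt\epsilon$. Then run TiS from $(y,\nabla F(y))$ with $\lambda=\sqrt\epsilon/(81R)$, and apply \eqref{eq.cvx}.

For the lower bound, put $\mu=\sqrt{512\epsilon}/R\le L/2$ and $\Delta=\mu R^2/2$. By \eqref{eq.strong}, a $\mu$-strongly convex instance with gap at most $\Delta$ has $\|x_0-x^*\|\le R$. Since $\mu\Delta=256\epsilon$, Theorem \ref{thm.sc} gives $\Omega(n+\sqrt{nL/\mu})$.
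\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.online}]
Run TiS with $n=\infty$, so that only the sampling branches are used. The proofs of Lemmas \ref{lem.contract} and \ref{lem.tis} apply with expectations over $\xi$ in place of averages over $i$. Take $\lambda=L/N$, and let $v_0$ be the average of $N$ sampled gradients at $x_0$. Then $\E\|e_0\|^2\le\sigma^2/N$ and $\delta_0\le\Delta+\|e_0\|^2/(2\lambda)$. Lemma \ref{lem.tis} gives
\[
\|\nabla F(y_S)\|_{L^2}\le9\sqrt{\frac{L\Delta+\sigma^2/2}N}+\frac\sigma{\sqrt N}\le10\sqrt{\frac{L\Delta+\sigma^2}N}.\qedhere
\]
\end{proof}

\end{document}
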